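# A Rank-Count Proof of Identifiability in Cell Type Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cell type deconvolution recovers the composition of bulk samples from a reference measured on another platform, which rescales each gene by an unknown factor. Xie, Gui and Wang characterized when the compositions are identifiable despite these factors. We give a simpler proof of their theorem, in which each direction is a single dimension count. It needs no transition matrix, eigenvectors, stabilizer algebra or induction, and the alternative parameters it constructs respect non-negativity. We also give short proofs of their three theorems on the MEAD estimator. These rest on one variance lemma and require fewer moments.

## 1. Introduction

When two datasets come from different instruments, a change in the quantity being measured can be mistaken for a change in calibration. In cell type deconvolution, the mean expression of $G$ genes in $N$ bulk samples is

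$$\Lambda UB. \tag{1}$$

The matrix $U$ contains the profiles of $K$ cell types and is learned from reference data. The diagonal matrix $\Lambda$ contains unknown platform effects. The columns of $B$, normalized to sum to one, are the proportions of interest. Theorem 1 of Xie, Gui and Wang (2022), henceforth XGW, states exactly which matrices $U$ allow these proportions to be recovered.

The underlying algebra has appeared in other fields. Nguyen, Liu and Do (2013) gave a necessary and sufficient condition for unique factorization in inverse rendering, which they call nonseparable full rank. Li, Lee and Bresler (2015) reproved sufficiency in the setting of blind gain calibration. In coding theory, a subspace of full support is preserved by a non-scalar diagonal matrix exactly when it splits over disjoint coordinate sets (Knapp and Schmid, 1980; Randriambololona, 2013; Mirandola and Zémor, 2015). The absence of such a splitting is matroid connectivity (Whitney, 1935).

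The shortest proofs we know pass through an auxiliary object. XGW construct a transition matrix between two factorizations, show that the rows of $U$ are its eigenvectors, and bound its eigenspaces using the Jordan form. For the converse, they assemble an eigenbasis and conjugate a diagonal matrix. Mirandola and Zémor (Lemmas 2.7 and 2.10) form the algebra of diagonal stabilizers and show by induction that it has a basis of disjoint projectors.

Our main contribution is a proof that instead subtracts the two factorizations. Let $C$ be the difference of the coefficient matrices. Let $I$ be the set of genes on which the platform effects agree, and $J$ its complement. Then

$$\operatorname{rank}U_J\ \le\ \operatorname{rank}C\ \le\ K-\operatorname{rank}U_I ,$$

and sufficiency follows at once. Necessity follows by solving a linear system for $C$.

A second contribution is a short treatment of the inference results, Theorems 2–4 of XGW. We keep their theorem numbers. All proofs are in the Supplementary text, and the proof of Theorem 1 depends only on Section 2.

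## 2. Model Setup and Identification

The data follow

$$
\begin{aligned}
&\text{Target:} && y_i=\Lambda U\beta_i+\epsilon_i, && \mathbb E\epsilon_i=0, && i=1,\dots,N,\\
&\text{Reference:} && Z_j=\gamma_j^{r}R_j, && \mathbb ER_j=U, && j=1,\dots,M.
\end{aligned}\tag{2}
$$

Here $\beta_i=\gamma_ip_i$, each $p_i\in\mathbb R^K$ is a probability vector, and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_G)$. The factors $\lambda_g,\gamma_i,\gamma_j^r$ are positive. The entries of $U\in\mathbb R^{G\times K}$ are non-negative and have average one. Model (2) is what XGW derive from their homogeneous population assumption, with our $\epsilon_i$ denoting their $\epsilon_i'$.

Write $P=(p_1,\dots,p_N)$ and $B=(\beta_1,\dots,\beta_N)$. For a set $I$ of genes, $U_I$ consists of the rows of $U$ indexed by $I$.

### 2.1 Identifiability under arbitrary platform effects

In this subsection $\Lambda$ is a fixed parameter and $\operatorname{rank}P=K$. As in the proof of XGW, genes expressed in no cell type are excluded, so $U$ has no zero row.

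Dividing $\mathbb EZ_j$ by its average entry recovers $U$. The target distribution determines the mean (1). Conversely, two parameter values with the same mean and the same error law give the same distribution. Identifiability of $P$ therefore means that

$$\Lambda UB=\tilde\Lambda U\tilde B\quad\Longrightarrow\quad P=\tilde P \tag{3}$$

throughout the parameter space. For $c>0$, replacing $(\Lambda,B)$ by $(c\Lambda,B/c)$ changes neither the mean nor $P$. So the normalization $\sum_g\lambda_g=G$ used by XGW can be dropped or restored freely.

**Theorem 1.** *Suppose $\operatorname{rank}P=K$. Then $P$ is identifiable if and only if*

- *(a) $\operatorname{rank}U=K$, and*
- *(b) $\sum_{s=1}^t\operatorname{rank}U_{I_s}>K$ for every partition of the genes into $t\ge2$ nonempty sets $I_1,\dots,I_t$.*

*Moreover, if (a) or (b) fails, then (3) fails at every $(\Lambda,B)$ for which $B$ has positive entries.*

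The last sentence adds to the original result, whose proof does not check that the alternative proportions are non-negative. Positivity cannot be omitted from that sentence.

**Example (pure samples).** Take $U=\frac23\begin{pmatrix}2&1\\1&2\end{pmatrix}$, which violates (b), and $\Lambda=B=\mathrm{Id}$. Any alternative has the form $\tilde B=U^{-1}\operatorname{diag}(d_1,d_2)U$, with off-diagonal entries $\pm\frac23(d_1-d_2)$. Non-negativity forces $d_1=d_2$, so this particular $P$ is determined by the mean.

## 3. Model Estimation

From now on the $\lambda_g$ are random, $G\to\infty$, and $K$, $M\ge2$ and the $\gamma_j^r$ are fixed. For nonrandom weights $W=\operatorname{diag}(w_g)$ with $w_g\ge0$, write

$$\langle X,Y\rangle=X^\top WY/G .$$

Let $\hat\gamma_j$ be the average entry of $Z_j$. The MEAD estimator is built from

$$\hat U=\frac1M\sum_j\frac{Z_j}{\hat\gamma_j},\qquad 
\hat V=\frac{1}{M(M-1)}\sum_j\Big(\frac{Z_j}{\hat\gamma_j}-\hat U\Big)^{\!\top}W\Big(\frac{Z_j}{\hat\gamma_j}-\hat U\Big),$$

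$$\hat\Omega=\langle\hat U,\hat U\rangle-\hat V/G,\qquad \hat\beta_i=\hat\Omega^{-1}\langle\hat U,y_i\rangle .$$

Its non-negative version $\hat\beta_i^\star$ is either $\hat\beta_i\vee0$ or the minimizer over $\beta\ge0$ of

$$(y_i-\hat U\beta)^\top W(y_i-\hat U\beta)-\beta^\top\hat V\beta.$$

Finally, $\hat p_i=\nu(\hat\beta_i^\star)$, where $\nu(x)=x/\mathbf 1^\top x$. If $\hat\beta_i^\star=0$, let $\hat p_i$ be any probability vector. We work on the event that all $\hat\gamma_j>0$ and $\hat\Omega\succ0$, whose probability will be shown to tend to one.

Put $\tau_j=\hat\gamma_j/\gamma_j^r$, the average entry of $R_j$. Expanding the square in $\hat V$ gives

$$\hat\Omega=\operatorname*{avg}_{j\ne l}\frac{\langle R_j,R_l\rangle}{\tau_j\tau_l}, \tag{4}$$

where the average is over ordered pairs. Thus the bias correction leaves only products of independent matrices.

Identity (4) is the classical U-statistic formula for a squared mean. Its use with replicated measurements is also known; compare Gillen, Snowberg and Yariv (2019) and Proposition 3.4 of arXiv:2408.14671.

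## 4. Statistical Inference for One Target Individual

Let $e_i=y_i-U\beta_i$. The *data of gene $g$* are the $g$th rows of all the $e_i$ and $R_j$. A *dependency graph* for a family of variables is a graph on their indices such that any two disjoint index sets with no edge between them carry independent subfamilies.

**Assumption 1 (Sampling).** The matrices $R_1,\dots,R_M$ and the block $(\Lambda,\epsilon_1,\dots,\epsilon_N)$ are mutually independent. The $\lambda_g$ are i.i.d. with mean one, and $\mathbb E\epsilon_i\epsilon_{i'}^\top=0$ for $i\ne i'$.

**Assumption 2 (Gene dependence).** The data of the genes in some set $\mathcal V$ have a dependency graph of bounded degree, and $|\mathcal V^c|=o(\sqrt G)$.

**Assumption 3 (Moments).** We have $\langle U,U\rangle\to\Omega\succ0$. The weights and the entries of $U$ are uniformly bounded. The $\lambda_g$ and the entries of $y_i$ and $R_j$ have uniformly bounded second moments.

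These conditions follow from Assumptions 1–5 of XGW, which require moments of order $4+\delta$.

### 4.1 Consistency

**Theorem 2.** *Under Assumptions 1–3, $\hat\gamma_j\to\gamma_j^r$, $\hat\Omega\to\Omega$ and $\hat p_i\to p_i$ in probability, for each fixed $i$ and $j$.*

### 4.2 Asymptotic normality

Define

$$s_i=\frac1M\sum_j\langle R_j,e_i\rangle,\qquad H=\operatorname*{avg}_{j\ne l}\big\{\langle R_j,R_l-U\rangle-(\tau_l-1)\Omega\big\}.$$

**Assumption 4 (Limiting variance).** Both $G\operatorname{Cov}(s_i)$ and $G\operatorname{Cov}(\operatorname{vec}H)$ converge, and at least one limit is positive definite.

**Theorem 3.** *Let Assumptions 1–4 hold, with bounded moments of order $2+\delta$ in Assumption 3 for some $\delta>0$. Then $\Sigma_i=\lim G\operatorname{Cov}(s_i-H\beta_i)$ exists and is positive definite. If all $p_{ik}>0$, then with $\Gamma_i=\Omega^{-1}\Sigma_i\Omega^{-1}$,*

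$$\sqrt G(\hat\beta_i^\star-\beta_i)\xrightarrow{d}\mathcal N(0,\Gamma_i),\qquad
\sqrt G(\hat p_i-p_i)\xrightarrow{d}\mathcal N\big(0,\nabla\nu(\beta_i)\,\Gamma_i\,\nabla\nu(\beta_i)^\top\big).$$

**Remark 1.** The quantities $Gs_i$ and $GH$ are the $s_i$ and $H^{\rm r}$ of XGW in the form their proof requires; the display in their main text differs slightly. As in their proof, $\Sigma_i$ is the limiting covariance of the linearized score. The score itself involves $1/\hat\gamma_j$ and need not have moments.

## 5. Statistical Inference across Individuals

Now the $p_i$ are random. As in XGW, the preceding model is understood conditionally on $P$: Assumptions 1–3 hold given $P$, with nonrandom constants.

Let $p_i^0$ denote the first $K-1$ coordinates of $p_i$. The regression model is

$$\mathbb Ep_i^0=h(b_0+A_0^\top f_i),$$

with a link $h:\mathbb R^{K-1}\to\mathbb R^{K-1}$ and nonrandom covariates $f_i$ of fixed dimension. Put $\tilde f_i=(1,f_i^\top)^\top$ and $\theta=\operatorname{vec}(b,A^\top)$, and define

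$$F(\theta)=\frac1N\sum_i\tilde f_i\otimes h(b+A^\top f_i),\qquad m=\frac1N\sum_i\tilde f_i\otimes p_i^0,\qquad \hat m=\frac1N\sum_i\tilde f_i\otimes\hat p_i^0 .$$

The oracle estimator $\theta_N$ solves $F(\theta)=m$, and the plug-in estimator $\hat\theta$ solves $F(\theta)=\hat m$. Their slope matrices are $A_N$ and $\hat A$.

**Assumption 5 (Regression).**

- (a) The $p_i$ are independent. The $f_i$ are uniformly bounded and sum to zero.
- (b) The link $h$ is twice continuously differentiable, and $L_N=F'(\theta_0)$ converges to an invertible matrix.
- (c) Whatever proportions are inserted, the estimating equation has at most one solution.
- (d) For a constant $c\in(0,1)$, all $p_{ik}\ge c$ and $c\le\gamma_i\le1/c$.

These conditions are contained in the regression setup and Assumptions 7–8 of XGW.

**Theorem 4.** *Under Assumptions 1–3 and 5, as $N,G\to\infty$ at any relative rate,*

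$$\hat A-A_N=O_p(G^{-1/2}).$$

*Under the global null, meaning that $A_0=0$ and the $p_i$ have a common mean and covariance matrix,*

$$\hat A-A_N=O_p\big((NG)^{-1/2}+G^{-1}\big).$$

*In particular, $\hat A-A_N=o_p(N^{-1/2})$ if (i) $N=o(G)$, or (ii) $N=o(G^2)$ and the global null holds.*

**Remark 2.** XGW prove the bound $o_p(N^{-1/2})$ and write it as $o_p(A_N-A_0)$. That form needs a nondegenerate oracle error, which their Assumption S3 supplies through $N\operatorname{Cov}(m)\to D\succ0$. Under this condition, we also show that $\|\hat A-A_N\|/\|A_N-A_0\|\to0$ in probability in cases (i) and (ii).

## 6. Discussion

Theorems 1–4 are due to XGW, apart from the pointwise statement in Theorem 1, the weaker moment conditions, and the unrestricted growth of $N$ in the two rates of Theorem 4. We also keep three of their ideas: grouping genes by the ratio of two platform effects, separating shared from individual errors, and cancelling the shared error under the global null by centering the covariates.

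For identifiability, the simplification comes from using $\tilde B-B$. One could shorten the original proof by replacing the Jordan form with the independence of eigenspaces, but it would still construct a transition matrix and study its spectrum. The rank count needs neither step.

For inference, identity (4) removes the separate analysis of $\hat V$ and the comparison with estimators that know the $\gamma_j^r$. The remainder bound (S5) below holds even when a non-negativity constraint is active. This removes the fourth-moment expansion and the union bound over individuals. The eight lemmas of the original supplement are replaced by Lemma S1 and the same published normal approximation that XGW use.

## Supplementary Text: Proofs

### S1. Proof of Theorem 1

**"If."** Suppose $\Lambda UB=\tilde\Lambda U\tilde B$. Rescale $(\tilde\Lambda,\tilde B)$ so that $\tilde\lambda_1=\lambda_1$, and put $C=\tilde B-B$. Then

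$$UC=\operatorname{diag}(\lambda_g/\tilde\lambda_g-1)\,UB .$$

Let $I=\{g:\tilde\lambda_g=\lambda_g\}$, which contains gene 1, and let $J$ be its complement. Then $U_IC=0$, and each row of $U_JC$ is a nonzero multiple of the corresponding row of $U_JB$. Since $B$ has full row rank,

$$\operatorname{rank}U_J=\operatorname{rank}(U_JB)=\operatorname{rank}(U_JC)\le\operatorname{rank}C\le K-\operatorname{rank}U_I .$$

By (b), $J$ is empty. So $UC=0$, and (a) gives $C=0$. Hence $\tilde P=P$.

**"Only if."** Fix any $\Lambda$ and any $B$ of rank $K$ with positive entries; such a $B$ exists because $N\ge K$. We find $C\ne0$ and complementary gene sets $I$ and $J\neq\emptyset$ such that

$$U_IC=U_IB,\qquad U_JC=0. \tag{S1}$$

- If (a) fails, take $I=\emptyset$ and any $C\ne0$ with $UC=0$.
- If (a) holds and a partition violates (b), let $I$ be its first block and $J$ the union of the others. The map $x\mapsto(U_Ix,U_Jx)$ sends $\mathbb R^K$ injectively into $\operatorname{col}(U_I)\times\operatorname{col}(U_J)$. This space has dimension at most $K$, so the map is onto. Solve (S1) column by column. Then $C\ne0$ because $U_IB\ne0$.

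For small $\eta>0$, the matrix $\tilde B=B+\eta C$ has positive entries and rank $K$. Set $\tilde\lambda_g=\lambda_g/(1+\eta)$ on $I$ and $\tilde\lambda_g=\lambda_g$ on $J$. By (S1), $\tilde\Lambda U\tilde B=\Lambda UB$.

A nonzero column $c_i$ of $C$ is not a multiple of $\beta_i$, since $U_Jc_i=0$ while $U_J\beta_i$ has positive entries. Hence $\tilde p_i\ne p_i$. ∎

### S2. Proof of Theorem 2

**Lemma S1.** *Let Assumptions 1–3 hold and let the $\gamma_i$ be bounded. For $j\ne l$, each of*

$$\tau_j-1,\quad\langle R_j-U,U\rangle,\quad\langle R_j,R_l-U\rangle,\quad\langle R_j,e_i\rangle,\quad\langle R_j,(\Lambda-\mathrm{Id})U\rangle,\quad\langle R_j,\epsilon_i\rangle$$

*has mean square $O(1/G)$, uniformly in $i$.*

*Proof.* Each entry of the first four quantities has the form $G^{-1}\sum_gX_g$, where $X_g$ is a centered function of the data of gene $g$. The random factors in each product are independent, so $\mathbb EX_g^2\le\kappa^2$ for a constant $\kappa$. If $d$ bounds the degree of the dependency graph, then

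$$\Big\|\sum_gX_g\Big\|_{L^2}\le\kappa\sqrt{(d+1)G}+\kappa|\mathcal V^c|=O(\sqrt G). \tag{S2}$$

The summands of the fifth quantity have bounded second moments. They are orthogonal, because the $\lambda_g-1$ are centered, mutually independent, and independent of $R_j$. The sixth bound follows from $\epsilon_i=e_i-(\Lambda-\mathrm{Id})U\beta_i$. ∎

*Proof of Theorem 2.* Lemma S1 gives $\tau_j=1+O_p(G^{-1/2})$. Together with (4) and $\hat U=M^{-1}\sum_jR_j/\tau_j$, it also gives

$$\hat\Omega=\langle U,U\rangle+O_p(G^{-1/2}),\qquad\langle\hat U,\Lambda U\rangle=\langle U,U\rangle+O_p(G^{-1/2}).$$

This proves the claims about $\hat\gamma_j$ and $\hat\Omega$.

Let $\zeta_i\in\mathbb R^{KM}$ stack the vectors $\langle R_j,\epsilon_i\rangle$ for $j=1,\dots,M$. Substituting (2) into the definition of $\hat\beta_i$ gives the exact identity

$$\hat\beta_i-\beta_i=\Delta\beta_i+Q\zeta_i, \tag{S3}$$

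where

$$\Delta=\hat\Omega^{-1}\big(\langle\hat U,\Lambda U\rangle-\hat\Omega\big)=O_p(G^{-1/2}),\qquad Q=\frac1M\Big(\frac{\hat\Omega^{-1}}{\tau_1},\dots,\frac{\hat\Omega^{-1}}{\tau_M}\Big)=O_p(1).$$

Both matrices have fixed size and do not depend on $i$. By Lemma S1 and Assumption 1,

$$\sup_i\mathbb E\|\zeta_i\|^2=O(1/G),\qquad\mathbb E\zeta_i\zeta_{i'}^\top=0\quad(i\ne i'). \tag{S4}$$

Thus $\hat\beta_i\to\beta_i$ in probability, and the same holds for $\hat\beta_i\vee0$.

The constrained objective equals $G\|\beta-\hat\beta_i\|_{\hat\Omega}^2$ plus a constant, where $\|x\|^2_{\hat\Omega}=x^\top\hat\Omega x$. Since $\beta_i$ is feasible, the minimizer satisfies $\|\hat\beta_i^\star-\hat\beta_i\|_{\hat\Omega}\le\|\beta_i-\hat\beta_i\|_{\hat\Omega}$, so it is also consistent. Continuity of $\nu$ at $\beta_i$ finishes the proof. ∎

### S3. Proof of Theorem 3

We use the following published result, which is needed only here.

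**Lemma S2** (Chen and Shao, 2004, Theorem 2.7). *Let $n$ centered variables have a dependency graph of degree at most $d$, where $d\ge1$. Suppose that their sum $T$ has variance one and that each has absolute $q$th moment at most $\kappa^q$, where $2<q\le3$. Then, with $\Phi$ the standard normal distribution function,*

$$\sup_z|\mathbb P(T\le z)-\Phi(z)|\le75\,d^{5(q-1)}n\kappa^q .$$

*Proof of Theorem 3.* By (4) and $y_i=U\beta_i+e_i$,

$$\hat\Omega(\hat\beta_i-\beta_i)=\operatorname*{avg}_{j\ne l}\frac{\langle R_j,e_i\rangle-\langle R_j,R_l-U\rangle\beta_i+(\tau_l-1)\langle R_j,y_i\rangle}{\tau_j\tau_l}.$$

By Lemma S1, each numerator is $O_p(G^{-1/2})$, while $\tau_j\tau_l\to1$ and $\langle R_j,y_i\rangle\to\Omega\beta_i$ in probability. Therefore

$$\hat\Omega(\hat\beta_i-\beta_i)=s_i-H\beta_i+o_p(G^{-1/2}).$$

Given the reference data, $H$ is fixed and $s_i$ has mean zero, so the two are uncorrelated. Also $H\beta_i=(\beta_i^\top\otimes\mathrm{Id})\operatorname{vec}H$, and $\beta_i^\top\otimes\mathrm{Id}$ has full row rank. Assumption 4 now shows that $\Sigma_i$ exists and is positive definite.

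Fix $a\ne0$ and write $a^\top(s_i-H\beta_i)=G^{-1}\sum_gX_g$, where $X_g$ is a centered function of the data of gene $g$. Every product in $X_g$ has independent factors, so $\mathbb E|X_g|^q$ is bounded for $q=\min(3,2+\delta)$.

As in (S2), the genes outside $\mathcal V$ contribute $o(\sqrt G)$ in $L^2$ to $\sum_gX_g$. The sum over $\mathcal V$ thus has variance $G\,a^\top\Sigma_ia+o(G)$. After standardizing it, Lemma S2 applies with $\kappa=O(G^{-1/2})$ and gives an error $O(G^{1-q/2})\to0$. The Cramér–Wold device and Slutsky's lemma yield

$$\sqrt G(\hat\beta_i-\beta_i)\xrightarrow{d}\mathcal N(0,\Gamma_i).$$

If $\beta_i$ has positive entries, then $\hat\beta_i^\star=\hat\beta_i$ with probability tending to one. The delta method gives the limit for $\hat p_i$. ∎

### S4. Proof of Theorem 4

Lemma S1 and (S4) hold conditionally on $P$ with nonrandom constants. They therefore also hold unconditionally, as do the bounds on $\Delta$ and $Q$.

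**Step 1: linearizing the proportions.** By (S3) and (S4),

$$u_i:=\frac{\hat\beta_i-\beta_i}{\gamma_i}=\Delta p_i+\frac{Q\zeta_i}{\gamma_i}\qquad\text{satisfies}\qquad\frac1N\sum_i\|u_i\|_1^2=O_p(1/G).$$

Let $\Pi_i=\mathrm{Id}-p_i\mathbf 1^\top$, so that $\|\Pi_iu\|_1\le2\|u\|_1$. We claim that, for every value of $u_i$,

$$\|\hat p_i-p_i-\Pi_iu_i\|_1\le12c^{-2}\|u_i\|_1^2 . \tag{S5}$$

If $\|u_i\|_1\le c/2$, then $\hat\beta_i$ has positive entries, so $\hat\beta_i^\star=\hat\beta_i$. In that case $\hat p_i-p_i=\Pi_iu_i/(1+\mathbf 1^\top u_i)$, and the left side of (S5) is at most $4\|u_i\|_1^2$. If $\|u_i\|_1>c/2$, the left side is at most $2+2\|u_i\|_1\le12c^{-2}\|u_i\|_1^2$, because $\hat p_i$ and $p_i$ are probability vectors.

Averaging (S5) and applying Cauchy–Schwarz gives

$$\hat m-m=O_p(G^{-1/2}). \tag{S6}$$

**Step 2: cancellation under the global null.** By (S5),

$$\frac1N\sum_if_i\otimes(\hat p_i-p_i)=\frac1N\sum_if_i\otimes\Pi_i\Delta p_i+\frac1N\sum_if_i\otimes\frac{\Pi_iQ\zeta_i}{\gamma_i}+O_p(1/G).$$

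Each coordinate of the first sum on the right consists of a fixed number of terms

$$\Delta_{kl}\cdot\frac1N\sum_if_{is}\,\pi(p_i),$$

where $\pi$ is a fixed polynomial of degree at most two. Under the null, $\mathbb E\pi(p_i)$ does not depend on $i$. Since $\sum_if_i=0$, the average has mean zero. By independence and boundedness, its variance is $O(1/N)$.

Each coordinate of the second sum consists of a fixed number of terms $Q_{kl}\cdot N^{-1}\sum_ia_i\zeta_{il}$, where the $a_i$ are uniformly bounded functions of $P$. By (S4), applied given $P$, each such average has mean square $O(1/(NG))$.

Since $\Delta=O_p(G^{-1/2})$ and $Q=O_p(1)$, under the null we obtain

$$\frac1N\sum_if_i\otimes(\hat p_i-p_i)=O_p\big((NG)^{-1/2}+G^{-1}\big). \tag{S7}$$

**Step 3: solving the estimating equations.** By Assumption 5, $F'$ is Lipschitz near $\theta_0$ uniformly in $N$, and $L_N^{-1}$ is bounded for large $N$. So there is a fixed $\rho>0$ such that, for large $N$,

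$$\|\mathrm{Id}-L_N^{-1}F'(\theta)\|\le\tfrac12\qquad\text{whenever }\|\theta-\theta_0\|\le\rho .$$

If $\|L_N^{-1}(x-F(\theta_0))\|\le\rho/2$, the map $\theta\mapsto\theta+L_N^{-1}(x-F(\theta))$ is a $\frac12$-contraction of this ball into itself. Its fixed point $\theta(x)$ solves $F(\theta)=x$. For two such points $x$ and $x'$,

$$\|\theta(x)-\theta(x')\|\le2\|L_N^{-1}(x-x')\|.$$

Now $F(\theta_0)=\mathbb Em$ and $m-\mathbb Em=O_p(N^{-1/2})$. By (S6) and uniqueness, $\theta_N=\theta(m)$ and $\hat\theta=\theta(\hat m)$ with probability tending to one. Hence

$$\theta_N-\theta_0=O_p(N^{-1/2}),\qquad\hat\theta-\theta_N=O_p(G^{-1/2}),$$

which proves the first rate.

Uniformly on the segment from $\theta_N$ to $\hat\theta$, we have $F'=L_N+O_p(N^{-1/2}+G^{-1/2})$. Integrating along this segment gives

$$\hat\theta-\theta_N=L_N^{-1}(\hat m-m)+O_p\big((NG)^{-1/2}+G^{-1}\big).$$

Under the null, $L_N=\operatorname{diag}\big(1,\,N^{-1}\sum_if_if_i^\top\big)\otimes h'(b_0)$ is block diagonal. The slope block of $L_N^{-1}(\hat m-m)$ therefore involves only coordinates of the average in (S7). This proves the second rate, and conclusions (i) and (ii) follow.

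For Remark 2, the same expansion between $\theta_0$ and $\theta_N$ gives

$$\theta_N-\theta_0=L_N^{-1}(m-\mathbb Em)+O_p(1/N).$$

The summands of $m$ are independent and bounded. If $N\operatorname{Cov}(m)\to D\succ0$, Lindeberg's theorem shows that $\sqrt N\operatorname{vec}(A_N-A_0)$ has a nondegenerate normal limit. Thus $1/\|A_N-A_0\|=O_p(\sqrt N)$, and $\|\hat A-A_N\|/\|A_N-A_0\|\to0$ in probability in cases (i) and (ii). ∎
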